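\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\R}{\mathcal{R}}

\title{A short proof of the order optimality of upper confidence bound policies for general oracle quantities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Upper confidence bound (UCB) policies make logarithmically many mistakes in the classical bandit problem, and no consistent policy improves on this order. Kikkawa and Ohno (2024) stated an almost sure version of this fact for arms ranked by an arbitrary, history-dependent oracle quantity. We give a short proof of their theorem. The lower bound follows from the strong law of large numbers and the fact that one weighted series of likelihood ratios has finite mean. It needs no splitting of events and no information inequality. The theorem does require a correction, because it is false as printed. Its original proof uses three premises that the statement omits. We prove the full almost sure conclusion under those premises, and show by counterexamples that none of the three can be dropped.
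\end{abstract}

\section{Introduction}

In a bandit problem \citep{robbins1952}, a player learns which of several arms is best by pulling them. The best arm is usually the one with the largest mean. When only the largest single reward matters, other rankings are more natural, such as the expected improvement (EI) or the probability of improvement (PI) over the current record. These rankings depend on the rewards seen so far, so the best arm can change during play.

\citet{kikkawa2024} treat all these targets together by letting an oracle quantity $z_{k,t}$ rank the arms. Their main theorem asserts that, under three conditions, the number $N(t)$ of non-optimal pulls of a UCB policy is $\Theta(\ln t)$ almost surely. The upper bound is a counting argument. Most of their proof concerns the lower bound.

We shorten that part as follows. Compare the game with a modified game, and call a round \emph{blind} if the pulled arm has the same parameter in both games but is a wrong choice in the modified one. A good policy has few blind rounds in the modified game. Hence a weighted sum of the likelihood ratio over the blind rounds is finite in the original game. The ratio changes only in the other rounds, and it decays at most exponentially in their number. There must therefore be logarithmically many of them, and each is a failure.

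The printed statement itself cannot be proved, since it has counterexamples. Our theorem adds the premises that the original proof uses without listing them. Remark~\ref{rem:comparison} gives the exact comparison.

After Related Work and Contributions, the Preliminaries section fixes the notation. Key Claims states the theorem and its two halves, and Proofs contains the whole argument. The Discussion, on which the proof does not depend, gives consequences, the counterexamples, and a comparison with earlier proofs. The Summary closes the paper.

\section{Related Work}

The logarithmic lower bound is due to \citet{lai1985}. So is the method of combining a change of measure with the law of large numbers, which we keep. \citet{burnetas1996} extended the bound to general families, and \citet{salomon2013} obtained the factor $1-\delta$ for policies with regret of order $t^\delta$. These results hold in probability and in expectation. The shortest proof we know is that of \citet{garivier2019}, which bounds the expectation only. Turning a first-moment bound on likelihood ratios into a pathwise estimate is a familiar device in information theory \citep{algoet1988}.

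Our upper bound is the standard argument of \citet{auer2002}, in the form given by \citet{kikkawa2024}, and we claim no novelty for it. \citet{krishnamurthy2025} gives another abstract account of this argument. \citet{cowan2015a} study arms ranked by a general score of their distributions. Almost sure growth rates for particular policies appear in \citet{cowan2015b}, \citet{fan2022} and \citet{wang2026}.

It is known for contextual bandits that a changing optimal arm can make exploration free \citep{wang2005,hao2020}. One of our counterexamples is an instance of this effect.

\section{Contributions}

\begin{itemize}
\item We prove the almost sure lower bound from a single convergent series. The argument allows any history-dependent oracle, and in the classical problem it gives the sharp constant.
\item We identify three premises missing from the printed theorem and give a counterexample for each.
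\item We show that, when the optimal arm eventually settles, consistency is needed only in ordinary games. This covers the lower bound for the Gaussian max and PI bandit problems.
\end{itemize}

\section{Preliminaries}

The setting is that of \citet{kikkawa2024}. All functions are measurable, and all densities refer to one $\sigma$-finite measure. We write $\KL$ for the Kullback--Leibler divergence.

\begin{definition}[game and failures]
A game has a parameter $\theta=(\theta_k)_{k\in[K]}$ and reward densities $f_k:=f(\cdot\,;\theta_k)$. In round $t$, the policy draws an arm $k(t)$ from a distribution that depends only on the history $\R_{t-1}:=(k(\tau),r_\tau)_{\tau<t}$. It then observes a fresh reward $r_t$ with density $f_{k(t)}$.

The oracle quantity is a real number $z_{k,t}:=z_k(\theta,\R_{t-1})$. The optimal arm $k^*(t)$ is its least maximizer, and the gap of arm $k$ is $\Delta_{k,t}:=z_{k^*(t),t}-z_{k,t}$. Round $t$ is a \emph{failure} if $\Delta_{k(t),t}>0$, and a \emph{success} otherwise. Among the first $t$ rounds, $N(t)$ counts the failures and $N_k(t)$ counts the pulls of arm $k$.
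\end{definition}

\begin{definition}[modified game]
Take a table of parameters $(\theta'_{k,j})_{k,j\in[K]}$, with densities $f'_{k,j}:=f(\cdot\,;\theta'_{k,j})$, and an index $j(t)\in[K]$ determined by $\R_{t-1}$. In round $t$ of the modified game, the column $(\theta'_{k,j(t)})_{k\in[K]}$ replaces $\theta$, both in the reward density and in the oracle. Unless stated otherwise, $j(t)=k^*(t)$, computed from the original $\theta$. A constant $j(t)$ gives an ordinary game.
\end{definition}

We write $\Prob,\E$ for the original game and $\Prob',\E',z',\Delta',N'$ for the modified game under the same policy. The last three are functions of the history, so they can be evaluated under either law.

\begin{definition}[consistency]
For $0<\delta<1$, a policy is \emph{$\delta$-consistent} in a game if its expected number of failures in that game is $O(t^\delta)$.
\end{definition}

\begin{definition}[UCB policy]
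Let $L_{k,t}\le U_{k,t}$ be functions of $\R_{t-1}$. The UCB policy pulls an arm that maximizes $U_{k,t}$. Given constants $C,d>0$, round $t$ is \emph{good} if $L_{k,t}\le z_{k,t}\le U_{k,t}$ for every arm, and
\begin{equation}\label{eq:width}
U_{k,t}-L_{k,t}\le\Delta_{k,t}\left(\frac{C\ln t}{N_k(t-1)}\right)^{d}
\end{equation}
for every arm with $\Delta_{k,t}>0$ and $N_k(t-1)>0$. Otherwise the round is \emph{bad}. We write $V(t)$ for the number of bad rounds up to $t$.
\end{definition}

\section{Key Claims}

\begin{theorem}[order optimality of UCB policy]\label{thm:main}
Suppose that a game and a modified game satisfy the following.
\begin{enumerate}
\item[a)] In the original game, the maximizer of $z_{k,t}$ is almost surely unique in every round.
\item[b)] In each of the two games there are $C,d>0$ for which round $t$ of the UCB policy is bad with probability at most $\alpha(t)=O(t^{-1})$.
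\item[c)] For some $0<I<\infty$ and all $k,j$, we have $\theta'_{j,j}=\theta_j$ and $\KL(f_k,f'_{k,j})\le I$. Moreover, $\Delta'_{k^*(t),t}>0$ in every round, $\Prob$-almost surely.
\end{enumerate}
Then, in the original game, the UCB policy almost surely satisfies
\begin{equation}\label{eq:main}
(1-o(1))\frac{\ln t}{I}\le N(t)\le K(C\ln t+1)+V(t),
\end{equation}
and $\E[N(t)]=\Theta(\ln t)$. In particular, $N(t)=\Theta(\ln t)$ almost surely if $V(t)=O(\ln t)$ almost surely. The latter holds whenever $\sum_{t\ge2}\alpha(t)/\ln t<\infty$.
\end{theorem}

\begin{remark}[comparison with the printed statement]\label{rem:comparison}
\citet{kikkawa2024} assert $N(t)=\Theta(\ln t)$ almost surely under these conditions: the maximizers of $z_{k,t}$ and $U_{k,t}$ are unique; the intervals have level $1-O(t^{-1})$ and width $O(\Delta_{k,t}(\ln t/N_k)^d)$; and some table satisfies $f_k\ll f'_{k,k^*(t)}$ and $z'_{k,t}>z_{k^*(t),t}$ for $k\ne k^*(t)$.

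We read these conditions as their proof does. The oracle depends only on the past. The width bound concerns non-optimal arms and has a non-random constant. The modification leaves the parameter and the oracle value of the optimal arm unchanged. The printed conditions then give (a), condition (b) in the original game, and all of (c) except the bound on the divergences. The original proof uses three further premises.
\begin{enumerate}
\item[(P1)] The policy is consistent in the modified game. Their Section~6.2 applies consistency under $\Prob'$, although this need not be an ordinary game when $k^*(t)$ varies. We use (b) in the modified game only to obtain (P1).
\item[(P2)] $V(t)=O(\ln t)$ almost surely. Their Section~6.1 bounds the number of missed intervals by $K\sum_{\tau\le t}\alpha(\tau)$, whereas the confidence level bounds only its mean.
\item[(P3)] The divergences are finite. Their Section~6.2 infers this from absolute continuity, which does not imply it.
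\end{enumerate}
With (P1)--(P3), the two propositions below give their full conclusion. If any one premise is removed, that conclusion is false (Section~\ref{sec:examples}).
\end{remark}

\begin{proposition}[upper bound of failures]\label{prop:upper}
In any game, ordinary or modified, in which (b) holds, the UCB policy satisfies the upper bound in \eqref{eq:main}, and $\E[N(t)]=O(\ln t)$. If $\sum_{t\ge2}\alpha(t)/\ln t<\infty$, then $V(t)=O(\ln t)$ almost surely.
\end{proposition}

\begin{proposition}[lower bound of failures]\label{prop:lower}
Assume (a) and (c). Every policy that is $\delta$-consistent in the modified game satisfies $\liminf_{t\to\infty}N(t)/\ln t\ge(1-\delta)/I$, $\Prob$-almost surely.
\end{proposition}

The theorem follows directly. Proposition~\ref{prop:upper} in the original game gives the upper bounds. In the modified game it shows that UCB is $\delta$-consistent for every $\delta$. Proposition~\ref{prop:lower} with $\delta\downarrow0$ then gives the lower bound in \eqref{eq:main}, and Fatou's lemma gives the lower bound on $\E[N(t)]$.

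\section{Proofs}

\subsection{Proof for Proposition \ref{prop:upper}}

Suppose that a good round $\tau\le t$ is a failure in which arm $k$ is pulled. Then
\[
\Delta_{k,\tau}\le U_{k^*(\tau),\tau}-L_{k,\tau}\le U_{k,\tau}-L_{k,\tau},
\]
so \eqref{eq:width} forces $N_k(\tau-1)\le C\ln t$. Each pull increases $N_k$, so this happens at most $C\ln t+1$ times for each arm. This proves the upper bound in \eqref{eq:main}. The other two claims follow from
\[
\E[V(t)]\le\sum_{\tau\le t}\alpha(\tau)=O(\ln t)
\qquad\text{and}\qquad
V(t)\le1+(\ln t)\sum_{\tau\ge2}\frac{\Ind[\tau\text{ is bad}]}{\ln\tau},
\]
because the last series has finite mean under the summability assumption. \qed

\subsection{Proof for Proposition \ref{prop:lower}}

Call round $t$ \emph{blind} if $\theta'_{k(t),j(t)}=\theta_{k(t)}$ and $\Delta'_{k(t),t}>0$. Let $n(t)$ count the rounds up to $t$ that are not blind. By (a), a success has $k(t)=k^*(t)=j(t)$, and by (c) it is then blind. Thus $n(t)\le N(t)$ almost surely, and the following lemma finishes the proof.

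\begin{lemma}\label{lem:blind}
Take a modified game with any rule $j(t)$, and suppose that $\KL(f_k,f'_{k,j})\le I$ for all $k,j$, where $0<I<\infty$. If the policy is $\delta$-consistent in the modified game, then $\liminf_{t\to\infty}n(t)/\ln t\ge(1-\delta)/I$, $\Prob$-almost surely.
\end{lemma}

\begin{proof}
Fix $\gamma\in(\delta,1)$ and $M>I$, and put
\[
\Lambda_t:=\prod_{\tau\le t}\frac{f'_{k(\tau),j(\tau)}(r_\tau)}{f_{k(\tau)}(r_\tau)},
\qquad
W:=\sum_{t\text{ blind}}t^{-\gamma}\Lambda_t .
\]
The policy contributes the same factors to the density of $\R_t$ in both games. Hence $\Lambda_t$ is the ratio of the two densities, and $\E[\Lambda_t\Ind[A]]\le\Prob'[A]$ for every event $A$ determined by $\R_t$. Blind rounds are failures of the modified game, so
\[
\E[W]\le\sum_{t\ge1}t^{-\gamma}\,\Prob'[t\text{ is blind}]
\le\sum_{i\ge0}2^{-i\gamma}\,\E'[N'(2^{i+1})]<\infty .
\]
Therefore $W<\infty$ almost surely.

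Both the pair $(k(t),j(t))$ and the blindness of round $t$ are known before $r_t$ is drawn. Under $\Prob$, we may thus give each pair $(k,j)$ its own i.i.d.\ sequence with density $f_k$, and read from it the rewards of the non-blind rounds with that pair. Along this sequence, $\ln(f_k/f'_{k,j})$ has mean less than $M$. By the strong law, its $m$-th partial sum minus $Mm$ is almost surely bounded above in $m$. Blind rounds contribute nothing to $\ln\Lambda_t$. Adding over the pairs gives an almost surely finite $H$ such that
\[
\Lambda_t\ge e^{-Mn(t)-H}\qquad\text{for all }t.
\]

Now keep only the $t-n(t)$ terms of $W$ with index at most $t$. Since $n$ is nondecreasing,
\[
W\ge\bigl(t-n(t)\bigr)\,t^{-\gamma}e^{-Mn(t)-H}.
\]
So for every $t$, either $n(t)>t/2$ or $Mn(t)\ge(1-\gamma)\ln t-H-\ln(2W)$. This gives $\liminf n(t)/\ln t\ge(1-\gamma)/M$. Let $\gamma\downarrow\delta$ and $M\downarrow I$ along sequences.
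\end{proof}

\section{Discussion}

Confidence intervals are normally designed for ordinary games, so (P1) can be hard to check when $k^*(t)$ varies. It can be avoided if the optimal arm settles.

\begin{corollary}\label{cor:settle}
Suppose that $k^*(t)$ is $\Prob$-almost surely eventually constant, with a possibly random limit. Then Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} remain true if (b) and consistency, respectively, are assumed in the $K$ ordinary games given by the columns of the table, in place of the modified game.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:blind} with $j(t)\equiv j$ for each $j\in[K]$. On the event that $k^*(t)$ settles at $j$, every late success is blind, so $n(t)\le N(t)+O(1)$. One of these $K$ events occurs almost surely.
\end{proof}

\subsection{The classical bandit problem}

Let an ordinary game $\theta'$ differ from $\theta$ only in arm $k$, whose new density $f'_k$ has $0<\KL(f_k,f'_k)<\infty$. Suppose that, $\Prob$-almost surely, $k$ is the unique optimal arm for $\theta'$ in all late rounds. Every late pull of another arm is then blind. By Lemma~\ref{lem:blind}, a policy that is $\delta$-consistent in $\theta'$ satisfies
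\begin{equation}\label{eq:arm}
\liminf_{t\to\infty}\frac{N_k(t)}{\ln t}\ge\frac{1-\delta}{\KL(f_k,f'_k)}
\qquad\Prob\text{-almost surely}.
\end{equation}
When the oracle is the mean, $f'_k$ may be any such density whose mean exceeds the best mean. Optimizing along a sequence of these densities gives the constants of \citet{lai1985}, \citet{burnetas1996} and \citet{salomon2013}. Their bounds in probability and in expectation follow from the almost sure bound.

\subsection{The max and PI bandit problems}

Let the arms be Gaussian with distinct pairs $(\sigma_k,\mu_k)$ and survival functions $S_k$. With $x=\max_{\tau<t}r_\tau$, the PI oracle is $S_k(x)$ and the EI oracle of the max bandit problem is $\int_x^\infty S_k(u)\,du$. For large $x$, both rank the arms by the lexicographic order of $(\sigma_k,\mu_k)$. Some arm is pulled infinitely often, so $x\to\infty$ almost surely and $k^*(t)$ settles. Take any other arm $k$ and raise $\sigma_k$ above all the standard deviations. Then \eqref{eq:arm} gives $N(t)=\Omega(\ln t)$ almost surely for every policy that is $\delta$-consistent in all these Gaussian games.

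If arm $k$ already shares the largest standard deviation, an arbitrarily small increase suffices. The divergence in \eqref{eq:arm} then tends to zero, and $N(t)/\ln t\to\infty$ almost surely. By Proposition~\ref{prop:upper} and Fatou's lemma, no choice of intervals satisfies (b) in all these games. We therefore do not claim the upper bounds that \citet{kikkawa2024} state for their MaxSearch and PIUCB algorithms.

\subsection{None of the three premises can be dropped}\label{sec:examples}

Each example below has two arms and satisfies the printed conditions together with two of (P1)--(P3). Its intervals satisfy (b) in every ordinary game of the family considered.

In the first two examples, arm $k$ is Gaussian with mean $\theta_k$ and variance $1$, and $\theta_1\ne\theta_2$. The initial intervals are chosen to force the pulls $1,1,2$. Afterwards we use the radius $w_{k,t}:=\sqrt{6\ln t/N_k(t-1)}$ and the sample mean $\bar\mu_k$. A Gaussian tail bound, summed over the arms and the sample sizes, shows that $|\bar\mu_k-\theta_k|\le w_{k,t}$ for both arms with probability at least $1-4t^{-2}$. Width $2w_{k,t}$ satisfies \eqref{eq:width} with $d=1/2$ and $C=24/(\theta_1-\theta_2)^2$. The original game has $\theta_1>\theta_2$, and the table has $\theta'_{2,1}=\theta_1+1$ and $\theta'_{1,2}=\theta_2-1$.

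\begin{example}[without (P1), failures can be bounded]
Let $z_{k,t}=(-1)^t\theta_k$, with intervals $(-1)^t\bar\mu_k\pm w_{k,t}$. The table makes the non-optimal arm better than the optimal one in every round, so (c) holds. Proposition~\ref{prop:upper} gives $N(t)=O(\ln t)$ almost surely. Each arm is optimal in every second round, so $N_k(t)=t/2+O(\ln t)$ for both arms. By the Borel--Cantelli lemma, all late rounds are good. A failure in a good round requires $N_k(t-1)\le C\ln t$, which is eventually impossible. Hence $N(t)$ is almost surely bounded.
\end{example}

\begin{example}[without (P2), the upper bound can fail]
Let $z_{k,t}=\theta_k$. For $i\ge2$, put $\ell_i:=\lceil i\ln i\rceil$ and fix $\lfloor2^i/\ell_i\rfloor$ disjoint runs of $\ell_i$ consecutive rounds in $[2^i,2^{i+1})$. Mark each of these runs independently with probability $2^{-i}$. The marks can be made functions of the history. Indeed, if $\Phi$ is the standard normal distribution function, the binary digits of $\Phi((r_1-r_2)/\sqrt2)$ are independent fair bits for every $\theta$.

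Use the intervals $\bar\mu_k\pm w_{k,t}$, but in marked rounds translate the second interval so that $U_{2,t}=U_{1,t}+1$. The widths are unchanged, so (b) holds with $\alpha(t)=4t^{-2}+2t^{-1}$. Since $\sum_i2^{-i}\lfloor2^i/\ell_i\rfloor=\infty$, the second Borel--Cantelli lemma shows that infinitely many runs are marked. Every marked round is a failure. Thus $N(2^{i+1})\ge i\ln i$ infinitely often, and $\limsup N(t)/\ln t=\infty$ almost surely.
\end{example}

\begin{example}[without (P3), failures can be sublogarithmic]
Let the parameters lie in $\{-1,1\}$, with $g:=f(\cdot\,;-1)$ standard Cauchy and $h:=f(\cdot\,;1)$ standard normal. These densities are mutually absolutely continuous, but $\KL(g,h)=\infty$. Put $z_{1,t}=0$ and $z_{2,t}=\theta_2$. The original game has $\theta_2=-1$, and $\theta'_{2,1}=1$.

Let $Y_m$ be the sum of $\ln(g/h)$ over the first $m$ rewards of arm $2$. Put $\rho:=\int\sqrt{gh}<1$ and $c:=5/\ln(1/\rho)$. With $m=N_2(t-1)$, define $L_{1,t}=U_{1,t}=0$ and
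\[
U_{2,t}=\begin{cases}1&\text{if }Y_m<3\ln t,\\-1&\text{otherwise,}\end{cases}
\qquad
L_{2,t}=\begin{cases}-1&\text{if }m\le c\ln t,\\U_{2,t}&\text{otherwise.}\end{cases}
\]
Then \eqref{eq:width} holds with $d=1$ and $C=2c$. If $\theta_2=1$, a missed interval requires $Y_m\ge3\ln t$ for some $m<t$. Here $e^{Y_m}$ has mean $1$, so Markov's inequality bounds the probability by $t^{-2}$. If $\theta_2=-1$, a miss requires $Y_m<3\ln t$ for some $m$ with $c\ln t<m<t$. Here $e^{-Y_m/2}$ has mean $\rho^m\le t^{-5}$, so the probability is at most $t\cdot t^{3/2}\cdot t^{-5}\le t^{-2}$. Thus (b) holds with $\alpha(t)=t^{-2}$.

In the original game $N(t)=N_2(t)$. If $N(t)\ge1$, the last pull of arm $2$ up to round $t$ shows that $Y_{N(t)-1}<3\ln t$. The strong law gives $Y_m/m\to\infty$, so $N(t)=o(\ln t)$ almost surely.
\end{example}

\subsection{Relation to previous proofs of lower bounds}

The proof of \citet{lai1985}, followed by \citet{salomon2013} and \citet{kikkawa2024}, works at a fixed horizon. It sets one threshold for the count and another for the likelihood ratio, and splits an event accordingly. One part is handled by a change of measure and Markov's inequality, and the other by the law of large numbers. The outcome is a probability that tends to zero. An almost sure statement needs a further step, such as a Borel--Cantelli argument along geometric horizons followed by interpolation, and \citet{kikkawa2024} do not supply it.

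\citet{garivier2019} remove the splitting by using the chain rule for divergences, the data-processing inequality, and an estimate of the Bernoulli divergence. Their conclusion concerns the expected count, which does not imply a lower bound on almost every path.

Lemma~\ref{lem:blind} needs none of these additional steps. The series $W$ covers all horizons at once, so the almost sure bound comes first and the other two forms follow from it.

\section{Summary}

The order optimality of UCB for a general oracle quantity rests on a count of the failures in good rounds and on the convergence of one series of likelihood ratios. These two arguments prove the theorem of \citet{kikkawa2024} under the premises used in its original proof: consistency in the modified game, a pathwise bound on the missed intervals, and finite divergences. The theorem fails without any one of them. The first can be replaced by consistency in ordinary games when the optimal arm settles, and the second holds whenever $\sum_{t\ge2}\alpha(t)/\ln t$ converges.

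\end{document}
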